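# Optimal Transport Is Nearly Lazy: Sharp and Dimension-Free Map Error Bounds for Amortized Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimal transport map from a Gaussian prior to the posterior of a nonlinear Bayesian inverse problem is close to a lazy map, i.e., a map that moves only $r$ latent coordinates. The `LazyDINO` method [Cao et al., 2024] trains such maps against a surrogate, and its analysis bounds the error in the posterior by a sum of discarded eigenvalues $\lambda_j$. We bound the error in the map itself. We show that (i) on average over the data, the optimal map lies within $4(\operatorname{Tr}\mathcal C\cdot\sum_{j>r}\lambda_j)^{1/2}$ of a lazy map in $L^1$, where $\mathcal C$ is the prior covariance, and (ii) a surrogate-trained lazy map with a convex latent potential obeys a bound of the same form, in which the surrogate and training errors are multiplied by $r^{1/4}$. The constants are universal, and neither log-concavity nor regularity of the maps is assumed. Matching examples show that the first bound, the factor $r^{1/4}$, and the choice of $L^1$ are sharp. The proof of (ii) shows that Brenier maps from a Gaussian are Lipschitz from the Hellinger distance to $L^1$.

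**Keywords:** Bayesian inverse problem, optimal transport, lazy map, dimension reduction, surrogate model

## 1. Introduction

We study Bayesian inverse problems (BIPs) in which a parameter $m$ in a Hilbert space $\mathscr M$ has prior $\mu=\mathcal N(0,\mathcal C)$ and is observed through
$$y=\mathcal G(m)+n,\qquad n\sim\mathcal N(0,I).$$
Here $\mathcal G$ is the parameter-to-observable (PtO) map, and the data have been whitened. Amortized inference by measure transport seeks, for each $y$, a map that pushes $\mu$ to the posterior
$$\mathrm d\mu^y(m)\propto\exp\left(-\tfrac12|\mathcal G(m)-y|^2\right)\mathrm d\mu(m).$$

### 1.1. Posterior approximation using lazy maps

A lazy map [2] acts on $r$ latent coordinates and leaves the others unchanged. Cao et al. [1] choose these coordinates offline, as the leading eigenvectors of
$$\mathcal H_A=\mathbb E_{m\sim\mu}\left[D_H\mathcal G(m)^*D_H\mathcal G(m)\right],$$
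where $D_H$ is the derivative along the Cameron–Martin space. They then train the latent map against a ridge function surrogate. Their Theorem 3.1 bounds the expected Kullback–Leibler (KL) error of the surrogate posterior by the eigenvalue tail $\sum_{j>r}\lambda_j$ of $\mathcal H_A$ plus the squared latent error of the surrogate.

### 1.2. From posterior error to map error

That theorem concerns distributions, whereas the method returns a map. Among the maps that push $\mu$ to $\mu^y$, the canonical one moves prior samples the least in mean square. We ask: *when the eigenvalue tail is small, is this optimal map nearly lazy, and does surrogate-driven training recover it?*

The optimal map is defined without reference to any subspace, and its latent output depends on all the discarded inputs. For a multimodal posterior it is also nearly discontinuous, so a small perturbation can send a sample to a different mode. Nevertheless, both answers are positive. Our contributions are as follows.

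**(C1) The eigenvalue tail controls the optimal map.** In the norm of $\mathscr M$, the constant depends only on $\operatorname{Tr}\mathcal C$ (Theorem 3.1).

**(C2) Surrogate-driven training recovers the optimal map.** The error is linear in the reduction, surrogate, and training errors (Theorem 3.2).

**(C3) The bounds are sharp.** The first bound and the factor $r^{1/4}$ in the second are attained for every prior of large enough dimension. No such linear bound holds in $L^p$ for $p>1$ (Theorem 3.3).

### 1.3. Related works

#### 1.3.1. Dimension reduction for Bayesian inverse problems

Gradient-based bounds for ridge functions and reduced posteriors appear in [3, 4, 5]. Truncation of measures on function spaces is studied in [6]. These bounds concern functions or distributions. Jin, Chan, and Ghosh [7] approximate optimal maps by cylindrical maps under regularity assumptions on the map. Our assumptions concern only the PtO map.

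#### 1.3.2. Optimal transport on subspaces and function spaces

Feyel and Üstünel [8] constructed optimal maps for the Cameron–Martin cost. Bayesian uses of optimal maps include [9, 10]. The spiked transport model [11] postulates exact low-dimensional structure. Our comparison plan in Appendix B is a subspace detour in the sense of [12], and we bound its cost by Talagrand's argument [13].

Kolesnikov [14] bounds, by the KL divergence, the $L^2$ distance between two optimal maps *toward* a Gaussian. Transferring that bound to the sampling direction requires a Lipschitz constant for one of the maps. Theorem 3.3(a) shows that the $L^2$ bound fails in the sampling direction.

#### 1.3.3. Stability of optimal maps

Nearly optimal couplings are close to the optimal map when that map is Lipschitz [15, 16]. Without regularity, the general estimates known to us are Hölder in a Wasserstein distance, with dimension-dependent constants. The exponent is $1/6$ in [17], and log-concave sources are treated in [18]. We also recall a sharp exponent $1/4$ from [19]. Linear estimates for discrete targets [20] have constants that grow with the number of atoms. None of these gives a bound linear in $(\sum_{j>r}\lambda_j)^{1/2}$ for general posteriors.

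We borrow three further ideas. Remainders in the Fenchel–Young inequality are used in [21]. Variance inequalities for dual potentials, and their entropic versions, come from [17, 22]. Our random construction is modeled on Nazarov's polytopes [23].

### 1.4. Notation

- $H$ is the Cameron–Martin space of $\mu$. Other Hilbert norms are written $|\cdot|$.
- $\rho=\mathcal N(0,I_r)$ is the latent prior, and $W_2$ is the quadratic Wasserstein distance.
- The Hellinger distance is defined by $\mathsf h^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$. Its square is at most $\mathrm{KL}$, at most $\chi^2$, and at most twice the total variation distance.
- Unless stated otherwise, $c$ and $C$ are positive universal constants.

### 1.5. Outline of the paper

Section 2 describes the setting, and Section 3 states the main results. Section 4 gives the two latent space estimates behind them. Section 5 concludes, and the appendices contain the proofs.

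## 2. Bayesian inversion using lazy maps and optimal maps

### 2.1. Nonlinear Bayesian inverse problems

**Assumption 2.1 (Gaussian prior).** The space $\mathscr M$ is separable, and $\mathcal C$ is injective and trace class.

**Assumption 2.2 (Square-integrable PtO map).** We have $\mathcal G\in L^2_\mu(\mathscr M;\mathbb R^{d_y})$. Statements involving $\mathcal H_A$ also assume $\mathcal G\in H^1_\mu$, as in [1].

Let $\gamma$ be the marginal law of the data. We will often use that $\mathbb E_{y\sim\gamma}\,\mu^y=\mu$.

### 2.2. Subspace decomposition and ridge functions

Fix $H$-orthonormal vectors $\psi_1,\dots,\psi_r$. The decoder is $\mathcal Dx=\sum_jx_j\psi_j$. The encoder is $\mathcal Em=(\langle m,\psi_j\rangle_H)_{j\le r}$, extended measurably to $\mathscr M$. Set $\mathcal P=\mathcal D\mathcal E$, and let $\rho^y=\mathcal E_\sharp\mu^y$ be the latent marginal of the posterior.

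The optimal ridge function and its residual are
$$g_{\rm opt}(x)=\mathbb E_\mu[\mathcal G(m)\mid\mathcal Em=x],\qquad \mathcal G_\perp=\mathcal G-g_{\rm opt}\circ\mathcal E .$$
A surrogate $g\in L^2_\rho$ defines the latent posterior $\tilde\rho^y\propto e^{-|g-y|^2/2}\rho$. We write
$$\varepsilon_{\rm red}^2=\mathbb E_\mu|\mathcal G_\perp|^2,\qquad \varepsilon_{\rm lat}^2=\mathbb E_\rho|g-g_{\rm opt}|^2,\qquad \zeta^2=\mathbb E_\mu\min\{|\mathcal G_\perp|^2,|\mathcal G_\perp|^4\}.$$
If the $\psi_j$ are the leading eigenvectors of $\mathcal H_A$, their span is the *derivative-informed subspace*, and the subspace Poincaré inequality [3, 5] gives
$$\varepsilon_{\rm red}^2\le\sum_{j>r}\lambda_j. \tag{1}$$

### 2.3. Optimal maps

We use two standard facts about laws on $\mathbb R^r$ with finite second moments [24, Theorem 9.4 and Corollary 5.23].

- **(F1)** The optimal quadratic coupling of $\rho$ and $\nu$ is induced by the *Brenier map* $\mathsf T_\nu$. This is the a.e. unique gradient of a convex function that pushes $\rho$ to $\nu$. It is a.e. invertible if $\nu$ has a density.
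- **(F2)** If $\nu_k\to\nu$ weakly, then $\mathsf T_{\nu_k}\to\mathsf T_\nu$ in $\rho$-probability. If $\nu_k\to\nu$ in $W_2$, the maps converge in $L^2_\rho$.

A *lazy map* has the form $(I-\mathcal P)+\mathcal D\circ\mathsf T\circ\mathcal E$. We denote it by $\mathcal T_\nu$ when $\mathsf T=\mathsf T_\nu$.

A *plan* is a random triple $(y,X,Y)$ such that $y\sim\gamma$ and, given $y$, $X\sim\mu$ and $Y\sim\mu^y$. Its cost is $\mathbb E\|Y-X\|_H^2$. The laws of plans form a weakly compact set and the cost is lower semicontinuous, so a minimizer exists. It is unique and has the form $Y=\mathcal T^y(X)$, where $\mathcal T^y$ is the optimal map of [8] for a.e. $y$. Appendix B recovers these facts, including joint measurability.

For a bounded operator $L$ from $H$ to a Hilbert space and a measurable family of lazy maps $\mathcal S^y$, define
$$\mathrm{Err}_L(\mathcal S)=\mathbb E_{y\sim\gamma}\mathbb E_{m\sim\mu}\left|L\left(\mathcal T^y(m)-\mathcal S^y(m)\right)\right|,\qquad N(L)=\max\{\|L\|_{\rm op},\|L\mathcal D\|_{\rm HS}\}.$$

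| Choice of $L$ | Error measured | Upper bound on $N(L)$ |
|---|---|---|
| Inclusion $H\to\mathscr M$ | Parameter norm | $\sqrt{\operatorname{Tr}\mathcal C}$ |
| Linear functional | One quantity of interest | Its prior standard deviation |
| Identity on $H$ | Cameron–Martin norm | $\sqrt r$ |

## 3. Error analysis for lazy approximation of the optimal map

### 3.1. The parameter reduction error

**Theorem 3.1 (The optimal map is nearly lazy).** *For every reduced basis and every $L$,*
$$\mathrm{Err}_L(\mathcal T_{\rho^y})\le4N(L)\,\varepsilon_{\rm red}.$$
*In particular, for the derivative-informed subspace,*
$$\mathbb E_{y\sim\gamma}\mathbb E_{m\sim\mu}\left\|\mathcal T^y(m)-\mathcal T_{\rho^y}(m)\right\|_{\mathscr M}\le4\Big(\operatorname{Tr}\mathcal C\cdot\sum_{j>r}\lambda_j\Big)^{1/2}.$$

The proof is in Appendix B. The retained eigenvalues do not appear in the bound, so the latent posterior may be arbitrarily concentrated and may have any number of modes.

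### 3.2. The surrogate and training errors

Suppose that training returns a measurable family of latent distributions $q^y$. Let
$$\varepsilon_{\rm tr}^2=\mathbb E_{y\sim\gamma}\,\mathrm{KL}(q^y\,\|\,\tilde\rho^y).$$
Up to its normalizing constant, this is the online objective of [1], averaged over the data.

**Theorem 3.2 (Surrogate-driven approximation of the optimal map).** *For every surrogate $g$, every family $q^y$ with $\varepsilon_{\rm tr}<\infty$, and every $L$,*
$$\mathrm{Err}_L(\mathcal T_{q^y})\le C\,N(L)\left[\varepsilon_{\rm red}+r^{1/4}\left(\varepsilon_{\rm lat}+\varepsilon_{\rm tr}+\zeta\right)\right].$$

The proof is in Appendix C. We always have $\zeta\le\varepsilon_{\rm red}$. We also have $\zeta\le\|\mathcal G_\perp\|_{L^4_\mu}^2$, so $\zeta$ is of second order when the $L^4$ and $L^2$ norms of the residual are comparable.

**Remark 1.** If the trained latent map is the gradient of a convex function, then $\mathcal T_{q^y}$ is the trained lazy map itself, by (F1). For other parametrizations, including the autoregressive flows used in [1], the theorem applies to the monotone rearrangement of the trained map. Some such restriction is necessary, because composing with a rotation of the latent prior leaves the objective unchanged.

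### 3.3. Sharpness of the bounds

**Theorem 3.3 (Lower bounds).** *Fix any prior with $\dim\mathscr M>r$, any reduced basis, and any $L$ with $s=\|L\mathcal D\|_{\rm HS}>0$. The following hold for all sufficiently small $\epsilon>0$.*

*(a) There is a quadratic PtO map with derivative-informed subspace $\operatorname{Im}\mathcal P$ and $\sum_{j>r}\lambda_j=\epsilon^2$ such that every family of lazy maps $\mathcal S^y$ satisfies*
$$\mathbb P_{(y,m)\sim\gamma\otimes\mu}\left(\left|L(\mathcal T^y(m)-\mathcal S^y(m))\right|\ge\frac{s}{4\sqrt r}\right)\ge c\sqrt r\,\epsilon .$$

*(b) If $r\ge C$, there are smooth bounded $\mathcal G$ and $g$ with $\varepsilon_{\rm red}=\zeta=0$ and $\varepsilon_{\rm lat}\le2\epsilon$ such that*
$$\mathrm{Err}_L(\mathcal T_{\tilde\rho^y})\ge c\,s\,r^{1/4}\epsilon .$$

The proof is in Appendix D. Part (a) gives $\mathrm{Err}_L\ge cs\epsilon$, which matches the Hilbert–Schmidt factor in Theorem 3.1. It also gives an $L^p$ error of order at least $\epsilon^{1/p}$. Hence, for $p>1$, no linear bound holds uniformly in $\mathcal G$, even at rank one. Part (b) shows that the factor $r^{1/4}$ is needed even when training is exact.

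## 4. Stability of Brenier maps in the latent space

For a linear map $A$ from $\mathbb R^r$ to a Hilbert space, set
$$\sigma_A(\nu)^2=\int|Ax|^2\,\mathrm d\nu,\qquad \kappa(\nu)=\log\int e^{|x|^2/8}\,\mathrm d\nu .$$

**Proposition 4.1 (Nearly optimal couplings).** *Let $\nu$ have a finite second moment. For any coupling of $X\sim\rho$ and $Y\sim\nu$, with excess cost $\delta=\mathbb E|Y-X|^2-W_2^2(\rho,\nu)$,*
$$\mathbb E\left|A(Y-\mathsf T_\nu(X))\right|\le2\sqrt{\pi\,\|A\|_{\rm HS}\,\sigma_A(\nu)\,\delta}.$$

**Proposition 4.2 (Lipschitz dependence on the target).** *Let $\kappa=\max\{2,\kappa(\nu_0),\kappa(\nu_1)\}$ be finite, and let $\sigma=\max_i\sigma_A(\nu_i)$. Then*
$$\left\|A(\mathsf T_{\nu_0}-\mathsf T_{\nu_1})\right\|_{L^1_\rho}\le8\,\kappa^{1/4}\sqrt{\|A\|_{\rm HS}\,\sigma}\;\mathsf h(\nu_0,\nu_1).$$

The proofs are in Appendix A. For arbitrary targets in the unit ball, Proposition 4.2 gives
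$$\|\mathsf T_{\nu_0}-\mathsf T_{\nu_1}\|_{L^1_\rho}\le10\,r^{1/4}\,\mathsf h(\nu_0,\nu_1),$$
and Steps 1 and 2 of Appendix D.2 show that the order $r^{1/4}$ is attained.

The constants in both propositions depend on the targets only through moments. Averaging a posterior moment over the data gives a prior moment, which is why the constants in Section 3 are universal.

## 5. Conclusion

The quantities that bound the posterior error of `LazyDINO` also bound the distance to the optimal transport map. The bound is linear in $L^1$, and uniformly over PtO maps it is linear in no higher $L^p$. In the parameter norm, the reduction error enters with no dependence on the rank, while the surrogate error can be amplified by a factor of order $r^{1/4}$.

The results are averages over data drawn from the model. They take the training error as given and do not address convergence of the optimizer. We do not know whether the term $\zeta$ in Theorem 3.2 can be removed.

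## References

1. L. Cao, J. Chen, M. Brennan, T. O'Leary-Roseberry, Y. Marzouk, O. Ghattas. LazyDINO: Fast, scalable, and efficiently amortized Bayesian inversion via structure-exploiting and surrogate-driven measure transport. arXiv:2411.12726.
2. M. Brennan, D. Bigoni, O. Zahm, A. Spantini, Y. Marzouk. Greedy inference with structure-exploiting lazy maps. *NeurIPS* (2020).
3. O. Zahm, P. Constantine, C. Prieur, Y. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.* 42 (2020).
4. T. Cui, O. Zahm. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems* 37 (2021).
5. L. Cao, T. O'Leary-Roseberry, O. Ghattas. Derivative-informed neural operator acceleration of geometric MCMC for infinite-dimensional Bayesian inverse problems. *J. Mach. Learn. Res.* 26 (2025).
6. R. Baptista, B. Hosseini, A. W. Hsu. Approximating measures on function spaces: Transport and truncation. arXiv:2609.17802.
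7. X. Jin, K. Chan, R. P. Ghosh. Sieve estimation of optimal transport maps from paired data in Gaussian spaces. arXiv:2609.09089.
8. D. Feyel, A. S. Üstünel. Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space. *Probab. Theory Related Fields* 128 (2004).
9. T. El Moselhy, Y. Marzouk. Bayesian inference with optimal maps. *J. Comput. Phys.* 231 (2012).
10. B. Hosseini, A. W. Hsu, A. Taghvaei. Conditional optimal transport on function spaces. *SIAM/ASA J. Uncertain. Quantif.* 13 (2025).
11. J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28 (2022).
12. B. Muzellec, M. Cuturi. Subspace detours: Building transport plans that are optimal on subspace projections. *NeurIPS* (2019).
13. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6 (1996).
14. A. V. Kolesnikov. Convexity inequalities and optimal transport of infinite-dimensional measures. *J. Math. Pures Appl.* 83 (2004).
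15. N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54 (2011).
16. W. Li, R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.* 41 (2021).
17. A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172 (2023).
18. C. Letrouit, Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908.
19. Q. Mérigot. Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint (2026). Cited from memory and not used in the proofs.
20. M. Bansil, J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *Int. Math. Res. Not.* (2022).
21. G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.* 33 (2023).
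22. A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS* (2022).
23. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807 (2003).
24. C. Villani. *Optimal Transport: Old and New.* Springer (2009).
25. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer (2014).

## Appendix A. Proofs of Propositions 4.1 and 4.2

### A.1. Proof of Proposition 4.1

Replace $A$ by $(A^*A)^{1/2}$ and normalize so that $\|A\|_{\rm HS}=1$. Write $\sigma=\sigma_A(\nu)$, $\mathsf T=\mathsf T_\nu=\nabla\varphi$, and $\Delta=Y-\mathsf T(X)$. The Gaussian Poincaré inequality gives $\varphi\in L^2_\rho$.

Since $Y$ and $\mathsf T(X)$ have the same law, the Fenchel–Young gap
$$F=\varphi(X)+\varphi^*(Y)-X\cdot Y\ge0$$
has mean $\mathbb E\,X\cdot(\mathsf T(X)-Y)=\delta/2$.

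For $0<t\le1$, let $K=I-(I-t^2A^2)^{1/2}$, so that $0\preceq K\preceq t^2A^2$. Take $Z\sim\rho$ independent of $(X,Y)$, and put $X'=X-KX+tAZ$. Then $X'\sim\rho$, and therefore
$$D=\varphi(X')-\varphi(X)-\mathsf T(X)\cdot(X'-X)\ge0$$
has mean $\mathbb E\,\mathsf T(X)\cdot KX$. From $\varphi^*(Y)\ge X'\cdot Y-\varphi(X')$ and $F,D\ge0$ we obtain
$$F+D\ge\big(\Delta\cdot(X'-X)\big)_+ .$$

Given $(X,Y)$, the variable $\Delta\cdot(X'-X)$ is Gaussian with mean $a=-\Delta\cdot KX$ and standard deviation $b=t|A\Delta|$. Its absolute value has mean at least $b\sqrt{2/\pi}$, so its positive part has mean at least $a/2+b/\sqrt{2\pi}$. Taking expectations gives
$$\frac t{\sqrt{2\pi}}\,\mathbb E|A\Delta|\le\frac\delta2+\frac12\,\mathbb E\,(Y+\mathsf T(X))\cdot KX\le\frac\delta2+t^2\sigma .$$
The last step uses $|u\cdot Kv|\le t^2|Au||Av|$.

If $0<\delta\le2\sigma$, choose $t^2=\delta/(2\sigma)$. If $\delta=0$, let $t\to0$. If $\delta>2\sigma$, use $\mathbb E|A\Delta|\le2\sigma$. ∎

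### A.2. Proof of Proposition 4.2

**Step 1: Discretization and smoothing.** Push both targets forward by finite-valued maps $\Pi_k$ with $\Pi_k(x)\to x$ and $|\Pi_k(x)|\le|x|$. This increases neither $\mathsf h$ nor $\kappa$, and the images converge in $W_2$. By (F2), we may therefore assume that the union of the supports is a finite set $\{\xi_1,\dots,\xi_k\}$. For $0<t<1$, the measure $\nu_t=(1-t)\nu_0+t\nu_1$ has positive weights $w_i(t)$.

Fix $\tau>0$. For $b\in\mathbb R^k$, set
$$\varphi_b(x)=\tau\log\sum_ie^{(x\cdot\xi_i+b_i)/\tau},\qquad p_i(x)=e^{(x\cdot\xi_i+b_i-\varphi_b(x))/\tau}.$$
Modulo constant vectors, the function $b\mapsto\int\varphi_b\,\mathrm d\rho-w(t)\cdot b$ is coercive and has a positive definite Hessian. Its minimizer $b(t)$ is thus smooth in $t$ and satisfies $\int p_i\,\mathrm d\rho=w_i(t)$. Put $T_t=\nabla\varphi_{b(t)}=\sum_ip_i\xi_i$.

Every coupling of $\rho$ and $\nu_t$ satisfies $\mathbb E\,X\cdot Y+w\cdot b\le\int\varphi_b\,\mathrm d\rho$. The coupling $p_i(x)\rho(\mathrm dx)$ attains this bound within $\tau\log k$. By Proposition 4.1 and Jensen's inequality, $T_t\to\mathsf T_{\nu_t}$ in $L^1_\rho$ as $\tau\to0$. Jensen's inequality also gives
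$$\log\int e^{|T_t|^2/8}\,\mathrm d\rho\le\kappa,\qquad\int|AT_t|^2\,\mathrm d\rho\le\sigma^2. \tag{2}$$

**Step 2: Differentiation.** Fix $t$ and write $T=T_t$, $a=\dot b$, and $u=\sum_ip_ia_i$. Let $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ refer to the weights $p_i(x)$. Direct differentiation gives
$$B:=\nabla T=\tau^{-1}\operatorname{Cov}_x(\xi),\qquad \dot T=\nabla u=\tau^{-1}\operatorname{Cov}_x(\xi,a),$$
$$J:=\tau^{-1}\int\operatorname{Var}_x(a)\,\mathrm d\rho=\sum_ia_i\dot w_i .$$
By Cauchy–Schwarz, every bounded vector field $v$ satisfies
$$\Big(\int\nabla u\cdot v\,\mathrm d\rho\Big)^2\le J\int v\cdot Bv\,\mathrm d\rho . \tag{3}$$
In the same way, Gaussian integration by parts and (2) give
$$\|A\dot T\|_{L^1_\rho}^2\le J\int\operatorname{Tr}(ABA^*)\,\mathrm d\rho=J\int Ax\cdot AT\,\mathrm d\rho\le J\,\|A\|_{\rm HS}\,\sigma . \tag{4}$$

**Step 3: A variance inequality.** In this step $\|\cdot\|$ is the $L^2_\rho$ norm, with the Frobenius norm on matrices. Let $u_0=u-\int u\,\mathrm d\rho$, and let $v=\int_0^\infty\nabla P_su\,\mathrm ds$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. The field $v$ and its derivative are bounded. The Poisson equation and the integrated Bochner identity [25] read
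$$x\cdot v-\operatorname{div}v=u_0,\qquad\|v\|^2+\|\nabla v\|^2=\|u_0\|^2 .$$
The entropy inequality, the Gaussian logarithmic Sobolev inequality, and (2) give
$$\tfrac18\int|T|^2|v|^2\,\mathrm d\rho\le\operatorname{Ent}_\rho(|v|^2)+\kappa\|v\|^2\le2\|\nabla v\|^2+\kappa\|v\|^2\le\kappa\|u_0\|^2 .$$
We have no useful pointwise bound on $B$, but integration by parts removes it:
$$\int v\cdot Bv\,\mathrm d\rho=\int T\cdot\big(u_0v-(\nabla v)v\big)\,\mathrm d\rho\le2\sqrt{8\kappa}\,\|u_0\|^2 .$$
Since $\int\nabla u\cdot v\,\mathrm d\rho=\|u_0\|^2$, inequality (3) yields $\|u_0\|^2\le6\sqrt\kappa\,J$.

**Step 4: Integration along the path.** The law of total variance gives
$$\operatorname{Var}_w(a)=\|u_0\|^2+\tau J\le(6\sqrt\kappa+\tau)J.$$
Since $\sum_i\dot w_i=0$, we also have $J^2\le\operatorname{Var}_w(a)\sum_i\dot w_i^2/w_i$. Moreover,
$$\big(\sqrt{w_i(0)}+\sqrt{w_i(1)}\big)^2\le \frac{w_i(t)}{t(1-t)}.$$
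Combining these three inequalities, we get
$$J\le(6\sqrt\kappa+\tau)\,\frac{\mathsf h^2(\nu_0,\nu_1)}{t(1-t)} .$$
Insert this in (4), take square roots, and integrate over $[t_0,1-t_0]$. Let $\tau\to0$, and then let $t_0\to0$ using (F2). The result follows from $\int_0^1(t(1-t))^{-1/2}\,\mathrm dt=\pi$ and $\pi\sqrt6<8$. ∎

## Appendix B. Proof of Theorem 3.1

**Step 1: A comparison plan.** Let $c_r=\mathbb E_yW_2^2(\rho,\rho^y)$. We construct a plan of cost at most $c_r+\varepsilon_{\rm red}^2$.

Complete $(\psi_j)$ to an orthonormal basis of $H$. Draw $Y\sim\mu$, with coordinates $Y_j$, and set $y=\mathcal G(Y)+n$. Put $X_{\le r}=\mathsf T_{\rho^y}^{-1}(Y_{\le r})$. For $j>r$, let $X_j$ be the increasing function of $Y_j$ that is standard normal conditionally on $(y,Y_{<j})$. The $X_j$ are independent standard normal variables and are independent of $y$. Thus $X=\sum_jX_j\psi_j$ defines a plan.

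Talagrand's inequality [13] states that $W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$. Together with the chain rule for the mutual information $\mathrm I$, it gives
$$\sum_{j>r}\mathbb E(Y_j-X_j)^2\le2\sum_{j>r}\mathrm I(Y_j;y\mid Y_{<j})\le2\,\mathrm I(Y;y\mid Y_{\le r}).$$
The variational bound for mutual information gives
$$2\,\mathrm I(Y;y\mid Y_{\le r})\le2\,\mathbb E\,\mathrm{KL}\big(\mathcal N(\mathcal G(Y),I)\,\|\,\mathcal N(g_{\rm opt}(Y_{\le r}),I)\big)=\varepsilon_{\rm red}^2 .$$
The first $r$ coordinates cost exactly $c_r$, which proves the claim.

**Step 2: Projecting an optimal plan.** Now let $(y,X,Y)$ be any optimal plan. We have $\mathcal EY-\mathcal EX=\mathcal E(Y-X)$ almost surely. To see this, approximate the coordinates by continuous linear functionals and use that $X$ and $Y$ both have law $\mu$.

Given $y$, the pair $(\mathcal EX,\mathcal EY)$ couples $\rho$ and $\rho^y$. Let $\delta_y\ge0$ be its excess cost. Step 1 implies
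$$\mathbb E\,\delta_y+\mathbb E\|(I-\mathcal P)(Y-X)\|_H^2\le\varepsilon_{\rm red}^2 . \tag{5}$$
We decompose
$$Y-\mathcal T_{\rho^y}(X)=\mathcal D\big(\mathcal EY-\mathsf T_{\rho^y}(\mathcal EX)\big)+(I-\mathcal P)(Y-X).$$
Apply Proposition 4.1 to the first term, conditionally on $y$, with $A=L\mathcal D$. Since $\mathbb E_y\rho^y=\rho$, we have $\mathbb E_y\sigma_A(\rho^y)^2=\|A\|_{\rm HS}^2$. Hölder's inequality and (5) give
$$\mathbb E\left|L(Y-\mathcal T_{\rho^y}(X))\right|\le N(L)\Big(\sqrt{4\pi\,\mathbb E\delta_y}+\sqrt{\varepsilon_{\rm red}^2-\mathbb E\delta_y}\Big)\le\sqrt{4\pi+1}\,N(L)\,\varepsilon_{\rm red}. \tag{6}$$

**Step 3: Identifying the map.** Apply (6) along the completed basis with increasing rank, taking $L$ to be the inclusion. By martingale convergence, $\varepsilon_{\rm red}\to0$. Hence $Y$ is the $L^1$ limit of measurable functions of $(y,X)$ that do not depend on the chosen optimal plan. The optimal plan is therefore unique and has the form $Y=\mathcal T^y(X)$.

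Its conditional cost is at least the optimal cost between $\mu$ and $\mu^y$, which is at least $W_2^2(\rho,\rho^y)$ at every rank. The averages of the first and last of these quantities differ by at most $\varepsilon_{\rm red}^2\to0$. So $\mathcal T^y$ is optimal for a.e. $y$. The theorem now follows from (6), (1), and $\sqrt{4\pi+1}<4$. ∎

## Appendix C. Proof of Theorem 3.2

Normalize so that $N(L)=1$. Put $A=L\mathcal D$ and $\theta^2=\varepsilon_{\rm red}^2+\varepsilon_{\rm lat}^2+\varepsilon_{\rm tr}^2$. By Theorem 3.1, it suffices to bound $\mathbb E_y\|A(\mathsf T_{\rho^y}-\mathsf T_{q^y})\|_{L^1_\rho}$. This vanishes if $\theta=0$.

**Step 1: Moments.** Let $\tilde\gamma$ be the law of the data under the surrogate model, and let $\bar q=\mathbb E_{y\sim\gamma}\,q^y$. The joint law $\tilde\gamma(\mathrm dy)\tilde\rho^y(\mathrm dx)$ has $x$-marginal $\rho$. Two applications of the data processing inequality give
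$$\mathrm{KL}(\bar q\|\rho)\le\varepsilon_{\rm tr}^2+\mathrm{KL}(\gamma\|\tilde\gamma)\le\varepsilon_{\rm tr}^2+\tfrac12\mathbb E_\mu|\mathcal G-g\circ\mathcal E|^2\le\theta^2 .$$
In particular, $q^y$ has a finite second moment for a.e. $y$. Since $\int e^{|Ax|^2/4}\,\mathrm d\rho\le\sqrt2$, the entropy inequality gives
$$\mathbb E_y\,\sigma_A(q^y)^2\le4\theta^2+2 . \tag{7}$$
If $\theta\ge1$, the theorem follows from (7) and the triangle inequality. Assume from now on that $0<\theta<1$.

**Step 2: The latent marginal.** We claim that
$$\big(\mathbb E_y\,\mathsf h^2(\rho^y,\tilde\rho^y)\big)^{1/2}\le6\zeta+\varepsilon_{\rm lat}. \tag{8}$$
Condition on $\mathcal Em=x$. Then $U=\mathcal G_\perp(m)$ is centered. Set $U_1=U\mathbf 1_{|U|\le1}$ and $\zeta_x^2=\mathbb E\min\{|U|^2,|U|^4\}$. The squared Hellinger distance between the laws of $U+n$ and $U_1+n$ is at most $2\,\mathbb P(|U|>1)\le2\zeta_x^2$.

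Let $U_1'$ be an independent copy of $U_1$. The standard $\chi^2$ identity for Gaussian mixtures, and $e^s\le1+s+s^2$ on $[-1,1]$, give
$$\chi^2(U_1+n\,\|\,n)=\mathbb E\,e^{U_1\cdot U_1'}-1\le|\mathbb EU_1|^2+\mathbb E|U_1|^4\le\zeta_x^2 .$$
The last step uses $\mathbb EU_1=-\mathbb E\,U\mathbf 1_{|U|>1}$.

Also $\mathsf h(\mathcal N(a,I),\mathcal N(b,I))\le|a-b|/2$. The true and surrogate joint laws of $(x,y)$ are therefore within $3\zeta+\varepsilon_{\rm lat}/2$ in $\mathsf h$. The same bound holds for $\mathsf h(\gamma,\tilde\gamma)$. Replacing $\tilde\gamma$ by $\gamma$ in the surrogate joint law and using the triangle inequality proves (8).

**Step 3: Truncation.** The laws $q^y$ need not have exponential moments, so we truncate them. Set
$$R^2=8(r+\log\theta^{-2}),\qquad\Pi(x)=x\mathbf 1_{|x|\le R},\qquad\hat q^y=\Pi_\sharp q^y .$$
Let $f=\mathrm d\bar q/\mathrm d\rho$ and $\Psi(f)=f\log f-f+1\ge0$. Then $\int\Psi(f)\,\mathrm d\rho\le\theta^2$, and Young's inequality gives $fa\le\Psi(f)+e^a-1$.

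Taking $a=\frac18|x|^2\mathbf 1_{|x|>R}$ gives
$$\int_{|x|>R}|x|^2\,\mathrm d\bar q\le8\big(\theta^2+2^{r/2}e^{-R^2/8}\big)\le16\theta^2 . \tag{9}$$
The same bound holds with $\rho$ in place of $\bar q$. Taking $a=1$ gives
$$\int_{|x|\le R}e^{|x|^2/8}\,\mathrm d\bar q\le\theta^2e^{R^2/8}+2\cdot2^{r/2}\le3e^r.$$
Jensen's inequality and (9) now imply
$$\mathbb E_y\big[\kappa(\hat q^y)+\kappa(\rho^y)\big]\le Cr,\qquad\mathbb E_y\,\mathsf h^2(\hat q^y,q^y)\le2\bar q(|x|>R)\le\frac{4\theta^2}r . \tag{10}$$

We next compare the Brenier maps of $q^y$ and $\hat q^y$. Fix $y$, and let $X\sim\rho$ and $Y=\mathsf T_{q^y}(X)$. By gluing, choose $Y^*\sim q^y$ with $\Pi(Y^*)=\mathsf T_{\hat q^y}(X)$. Optimality gives $\mathbb E\,X\cdot Y^*\le\mathbb E\,X\cdot Y$. For any vectors $u$ and $v$,
$$|u||v|\mathbf 1_{|v|>R}\le|u|^2\mathbf 1_{|u|>R}+|v|^2\mathbf 1_{|v|>R}.$$
The excess cost of the coupling $(X,\Pi(Y))$ therefore satisfies
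$$\delta_y=2\,\mathbb E\,X\cdot\big(\Pi(Y^*)-\Pi(Y)\big)\le4\int_{|x|>R}|x|^2\,\mathrm d(q^y+\rho).$$
By (9), $\mathbb E_y\delta_y\le128\theta^2$, and $|Y-\Pi(Y)|$ has overall mean at most $4\theta$. Proposition 4.1 and (7) give
$$\mathbb E_y\|A(\mathsf T_{q^y}-\mathsf T_{\hat q^y})\|_{L^1_\rho}\le C\theta . \tag{11}$$

**Step 4: Conclusion.** Apply Proposition 4.2 to $\rho^y$ and $\hat q^y$, and average using Hölder's inequality with exponents $4,4,2$. By (7), (8), (10), and $\mathsf h^2\le\mathrm{KL}$,
$$\mathbb E_y\|A(\mathsf T_{\rho^y}-\mathsf T_{\hat q^y})\|_{L^1_\rho}\le Cr^{1/4}\big(\zeta+\varepsilon_{\rm lat}+\varepsilon_{\rm tr}+\theta r^{-1/2}\big).$$
Adding (11) completes the proof. ∎

## Appendix D. Proof of Theorem 3.3

### D.1. Part (a)

Rotating the reduced basis changes neither $\mathcal P$ nor the class of lazy maps. By the Schur–Horn theorem and scaling, we may assume that $|L\psi_i|=1$ for all $i\le r$, so that $s=\sqrt r$. Add one more orthonormal direction, with coordinate $z$. With $\bar x=r^{-1/2}\sum_ix_i$, define
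$$\mathcal G(x,z)=\big(\Lambda x_1^2,\dots,\Lambda x_r^2,\ \epsilon z\bar x\big).$$
On these coordinates,
$$\mathcal H_A=\operatorname{diag}\big(4\Lambda^2I+\epsilon^2\mathbf 1\mathbf 1^\top/r,\ \epsilon^2\big),$$
and $\mathcal H_A$ vanishes on the others. For large $\Lambda$, the subspace and the tail are as claimed. By Theorem 3.1 at rank $r+1$, we may work in $\mathbb R^{r+1}$.

**A measure of non-laziness.** Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For a target $\nu$ with displacement $V=\mathsf T_\nu-I$, set
$$\Gamma(\nu)=\mathbb E\,\chi\big(|L(V(x,z)-V(x,-z))|\big),\qquad(x,z)\sim\mathcal N(0,I).$$
The displacement of a lazy map depends only on $x$. Whenever the integrand is positive, a lazy map thus has error at least $1/4$ at one of the points $(x,\pm z)$. So the probability in the theorem is at least $\frac12\mathbb E_y\Gamma(\mu^y)$. The functional $\Gamma$ is weakly continuous by (F2), and it is Lipschitz in the $L^1$ distance between maps.

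**The limit $\Lambda\to\infty$.** Fix the true parameter $(x^*,z^*)$ and the noise. Put $a_i=|x_i^*|$, and let $y_0=n_0+\epsilon z^*\bar x^*$ be the last datum. Let $\nu^0$ be the product of the uniform law on $\prod_i\{\pm a_i\}$ with $\mathcal N(0,1)$. The posterior converges weakly to
$$\nu^\epsilon\propto\exp\big(\epsilon y_0z\bar x-\tfrac12\epsilon^2z^2\bar x^2\big)\,\nu^0 .$$
Hence $\mathbb E\,\Gamma(\mu^y)\to\mathbb E\,\Gamma(\nu^\epsilon)$.

**An explicit map for a nearby target.** Set $v_i=a_i/\big(\sqrt r\,(a_i+\sqrt{2/\pi})\big)$. The convex function $\sum_ia_i|x_i+tv_iz|+z^2/2$ has gradient
$$(\xi,\ z+t\,v\cdot\xi),\qquad\xi_i=a_i\operatorname{sign}(x_i+tv_iz).$$
This gradient is the Brenier map to its pushforward $\beta_t$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then
$$\frac{\mathrm d\beta_t}{\mathrm d\nu^0}(\xi,w)=\frac{\phi(w-tv\cdot\xi)}{\phi(w)}\prod_i2\Phi\big(tv_i(w-tv\cdot\xi)\operatorname{sign}\xi_i\big).$$
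The derivative of this density at $t=0$ is
$$w\sum_iv_i\big(a_i+\sqrt{2/\pi}\big)\operatorname{sign}\xi_i=w\bar\xi.$$
The square roots of the densities of $\beta_{\epsilon n_0}$ and $\nu^\epsilon$ are twice continuously differentiable in $L^2(\nu^0)$ near $\epsilon=0$, and they agree to first order. Thus $\mathsf h(\beta_{\epsilon n_0},\nu^\epsilon)=O(\epsilon^2)$. Their values of $\kappa$ stay bounded, so Proposition 4.2 gives
$$\Gamma(\nu^\epsilon)=\Gamma(\beta_{\epsilon n_0})+O(\epsilon^2).$$
Here the implied constants may depend on everything except $\epsilon$.

Under $z\mapsto-z$, the sign of $\xi_i$ changes when $|x_i|<|tv_iz|$. This has probability $\frac2\pi\arctan(|t|v_i)$, and two signs change with probability $O(t^2)$. A single change alters $LV$ by a vector of norm $2a_i(1+O(t))$. Since $v_i\ge1/(2\sqrt r)$ when $a_i\ge1$,
$$\liminf_{\epsilon\to0}\frac{\Gamma(\nu^\epsilon)}\epsilon\ge\frac{|n_0|}{\pi\sqrt r}\,\#\{i:a_i\ge1\}.$$
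By Fatou's lemma, $\mathbb E\,\Gamma(\nu^\epsilon)\ge c\sqrt r\,\epsilon$ for all small $\epsilon$. Taking $\Lambda$ large completes the proof. ∎

### D.2. Part (b)

**Step 1: A Brenier map with many large jumps.** We find finitely many unit vectors $\xi_i\in\mathbb R^r$ such that $T=\nabla\max_i(x\cdot\xi_i)$ satisfies
$$\liminf_{t\to0}|t|^{-1}\,\|T(\cdot+te_1)-T\|_{L^1_\rho}\ge cr^{1/4}. \tag{12}$$

Let $d=r-2$. One coordinate of a uniform point on $S^{d-1}$ has density proportional to $(1-u^2)^{(d-3)/2}$. Its tail function $\bar F$ satisfies
$$\bar F(0.1)\ge0.05\cdot0.96^{d/2},\qquad\bar F(1/2)\le e^{-d/8},$$
$$\bar F(0.1+u)\le e^{-(d-3)u/10}\,\bar F(0.1)\quad\text{for }u\ge0.$$
Set $K=\lceil1/\bar F(0.1)\rceil$ and $M=\lfloor c_0r^{1/4}\rfloor$, where $c_0$ is a small constant. For $1\le k\le M$, let $\alpha_k=k/(2M)$ and $\omega_k=(\sin\alpha_k,\cos\alpha_k)$. Group $k$ consists of the $K$ vectors $(\omega_k,\vartheta_{kj})/\sqrt2$, where the $\vartheta_{kj}$ are independent and uniform on $S^{d-1}$. With probability at least $1-(MK)^2e^{-d/8}=1-o(1)$, all $MK$ vectors are at mutual distance at least $1/\sqrt2$.

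Write $x=(x_1,x_2,x')$, and fix $1\le x_2\le2$ and $0<|x'|\le2\sqrt d$. These pairs $(x_2,x')$ form a set $E$ of Gaussian measure at least $0.1$. The variables $Z_k=\max_j\vartheta_{kj}\cdot x'/|x'|-0.1$ satisfy
$$\mathbb P(Z_k>0)\ge1-e^{-1},\qquad\mathbb P(Z_k\ge u)\le2e^{-(d-3)u/10}.$$
At $x_1=x_2\tan\alpha_k\in(0,2)$, we have
$$(x_1,x_2)\cdot(\omega_k-\omega_l)\ge1-\cos(\alpha_k-\alpha_l)\ge\frac{(k-l)^2}{16M^2}.$$
Hence group $k$ alone attains the maximum at this point, provided that $Z_k>0$ and $Z_l<(k-l)^2/(32M^2\sqrt d)$ for all $l\ne k$. For small $c_0$, a union bound shows that this has probability at least $1/2$.

Let $W(x_2,x')\le M$ count the groups that alone attain the maximum somewhere on the segment $0<x_1<2$. The Gaussian integral of $W$ over $E$ has expectation at least $M/20$. For large $r$, there is therefore a realization in which the vectors are separated and this integral is at least $M/40$. On almost every such segment, $T$ is a step function with at least $W-1$ jumps, each of size at least $1/\sqrt2$. Fatou's lemma gives (12).

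**Step 2: Translation acts as a tilt of the target.** Let $\nu=T_\sharp\rho=\sum_iw_i\delta_{\xi_i}$, and let $k_i=\mathbb E[X_1\mid T(X)=\xi_i]$ for $X\sim\rho$. Then $\sum_iw_ik_i=0$ and $\sum_iw_ik_i^2\le1$. The map $T(\cdot+te_1)$ is the Brenier map to the law with weights $w_i(1+tk_i+O(t^2))$.

Let $\nu^{\epsilon,y_0}$ have weights proportional to $w_i\exp(\epsilon y_0k_i-\epsilon^2k_i^2/2)$. At $t=\epsilon y_0$, these two laws are within $O(\epsilon^2)$ in $\mathsf h$. By Proposition 4.2, (12), and Fatou's lemma, all small $\epsilon$ satisfy
$$\mathbb E_{y_0\sim\mathcal N(0,1)}\|\mathsf T_{\nu^{\epsilon,y_0}}-\mathsf T_\nu\|_{L^1_\rho}\ge cr^{1/4}\epsilon . \tag{13}$$
Fix such an $\epsilon$.

**Step 3: Realization as a BIP.** Let $\Theta=|Z|\,O$, where $Z\sim\rho$ and $O$ is an independent Haar orthogonal matrix. Then $\Theta\xi\sim\rho$ for every unit vector $\xi$. Approximate $\Theta$ within $\eta$ in $L^2$ by a random matrix $\Theta'$ with finitely many values $\Theta_l$, each a positive multiple of an orthogonal matrix.

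If $i\sim w$ is independent of $\Theta'$, the law of $\Theta'\xi_i$ is within $\eta$ of $\rho$ in $W_2$. Take the Brenier map to this law, and split its cells where atoms coincide. This gives labels $l(x)$ and $i(x)$ such that, for $X\sim\rho$, the pair $(\Theta_{l(X)},i(X))$ has the law of $(\Theta',i)$ and
$$\mathbb E|X-\Theta_{l(X)}\xi_{i(X)}|^2\le\eta^2 . \tag{14}$$
With $x=\mathcal Em$, define
$$\mathcal G(m)=(\Lambda e_{l(x)},\,0),\qquad g(x)=(\Lambda e_{l(x)},\,\epsilon k_{i(x)}).$$
Then $\varepsilon_{\rm red}=\zeta=0$ and $\varepsilon_{\rm lat}\le\epsilon$. By Theorem 3.1, $\mathcal T^y=\mathcal T_{\rho^y}$. The last datum $y_0$ is standard normal and independent of the true label $l^*$.

As $\Lambda\to\infty$, $\rho^y$ converges to $\rho(\cdot\mid l=l^*)$. The surrogate posterior $\tilde\rho^y$ converges to the tilt of this law by $\exp(\epsilon y_0k_{i(x)}-\epsilon^2k_{i(x)}^2/2)$. Now let $\eta\to0$. By (14), the images of these two laws under $\Theta_{l^*}^{-1}$ converge in $W_2$, in probability, to $\nu$ and $\nu^{\epsilon,y_0}$.

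For $a>0$, Brenier maps satisfy $\mathsf T_{(aO)_\sharp\nu}(x)=aO\,\mathsf T_\nu(O^\top x)$. By (F2) and Fatou's lemma,
$$\liminf_{\eta\to0}\liminf_{\Lambda\to\infty}\mathrm{Err}_L(\mathcal T_{\tilde\rho^y})\ge\mathbb E\left|L\mathcal D\,\Theta\,(\mathsf T_{\nu^{\epsilon,y_0}}-\mathsf T_\nu)(X)\right|,$$
where $\Theta$, $y_0$, and $X$ are independent. The right side equals $\mathbb E|L\mathcal DZ|$ times the left side of (13). Since $\mathbb E|L\mathcal DZ|\ge\sqrt{2/\pi}\,s$, the claimed bound holds for suitable $\eta$ and $\Lambda$.

Finally, approximate $\mathcal G$ and $g$, boundedly and almost everywhere, by smooth compactly supported functions of $x$. The data density and both posteriors converge for every $y$, and $\varepsilon_{\rm lat}$ converges. One more application of (F2) and Fatou's lemma gives smooth examples with $\varepsilon_{\rm lat}\le2\epsilon$. ∎
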